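# Trading Function Values for Stochastic Gradients in Convex and Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient methods with line search use two resources: noisy gradients and exact values of the objective. We determine how many gradients a given number of values can save, for smooth convex and non-convex problems. Roughly, each function value per iteration removes one eigenvalue of the noise covariance from the batch size, and no randomized algorithm does better. For noise of bounded kurtosis with eigenvalues $i^{-\alpha}$, the optimal trade-off between $T$ gradients and $M$ values is $TM^{\alpha-1}\asymp\varepsilon^{-(\alpha+3)/2}$ for convex problems and $TM^{\alpha-1}\asymp\varepsilon^{-2\alpha-2}$ for non-convex problems. It holds from logarithmically many values per iteration up to $M\asymp T$. For $\alpha=2$, the classical complexities $\varepsilon^{-2}$ and $\varepsilon^{-4}$ become $\varepsilon^{-5/4}$ and $\varepsilon^{-3}$, counting both kinds of calls.

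## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $\nabla f$ is $L$-Lipschitz in the Euclidean norm. An algorithm may call two oracles. One returns the exact value $f(x)$. The other returns an unbiased stochastic gradient $\nabla f(x,\xi)$, with fresh randomness at each call.

Let $\Sigma(x)$ be the covariance of the stochastic gradient. We fix a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ and a kurtosis bound $\kappa\in[3,\infty]$. For all $x$, $i$ and $u$ we assume
$$\lambda_i(\Sigma(x))\le\lambda_i,\qquad \mathbb E\langle\nabla f(x,\xi)-\nabla f(x),u\rangle^4\le\kappa\,\langle\Sigma(x)u,u\rangle^2. \tag{1}$$
The eigenvectors are unknown and may change arbitrarily with $x$. Gaussian noise has $\kappa=3$, and $\kappa=\infty$ means that the second condition is dropped. We write $D_j=\sum_{i>j}\lambda_i$, so that $D=D_0$ is the usual variance bound.

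We treat two settings, each with an iteration count $N$ and a variance level $\gamma$.

- *Convex:* $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and the goal is $f(x)-f(x^*)\le\varepsilon$. Put $N=\sqrt{LR^2/\varepsilon}$ and $\gamma=L\varepsilon/N$.
- *Non-convex:* $f(x^0)-\inf f\le\Delta$, and the goal is $\|\nabla f(x)\|\le\varepsilon$. Put $N=L\Delta/\varepsilon^2$ and $\gamma=\varepsilon^2$.

A pair $(T,M)$ is *sufficient* if, in every dimension, some randomized algorithm reaches the goal on every instance with probability at least $2/3$, using at most $T$ stochastic gradients and $M$ values. The letters $c,C$ denote positive absolute constants, and we assume $N\ge C$ throughout.

Without function values, mini-batch methods take $O(N)$ iterations with batch size $1+D/\gamma$ [13, 9]. This gives the familiar terms $DR^2/\varepsilon^2$ and $DL\Delta/\varepsilon^4$.

Line search methods add function values in order to choose the stepsize [7, 18]; see [4] for a review. Dvinskikh et al. [8] combine an Armijo-type test on exact values with acceleration and with batch sizes proportional to $D$. They take the classical complexities as the optimal target, and approach them up to additional factors. Recent adaptive methods without line search have the same target [12].

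Known lower bounds do not say whether this is the right target. The statistical bounds for convex problems [17, 1] do not allow exact values. Arjevani et al. [3] allow them and prove the bound $DL\Delta/\varepsilon^4$, but the kurtosis of their noise grows as $\varepsilon\to0$. These results leave open both whether values can save gradients and how many values this would take. The second question is delicate because one exact value carries unboundedly many bits. For example, functions that are hard for deterministic value-based methods can be much easier for randomized ones [19].

| Paper | Val | Acc | N-C | Spec | LB-G | LB-V |
|---|---|---|---|---|---|---|
| Lan '12 | × | √ | × | × | × | × |
| Cartis & Scheinberg '18 | √ | × | √ | × | × | × |
| Dvinskikh et al. '19 | √ | √ | √ | × | × | × |
| Arjevani et al. '23 | √ | × | √ | × | √ | × |
| Ji & Lan '26 | × | √ | × | × | × | × |
| **This paper** | √ | √ | √ | √ | √ | √ |

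*Val: exact values are available. Acc: accelerated convex rate. N-C: non-convex problems. Spec: the rate improves with the decay of the noise spectrum. LB-G, LB-V: lower bounds on gradients and on values.*

We answer both questions. For $k\in\{0,1,\dots,\infty\}$ define the reduced batch size
$$r_k(\gamma)=1+\min_{0\le j\le k}\Big\{\kappa j+\frac{D_j}{\gamma}\Big\}=1+\sum_{i\le k}\min\Big\{\kappa,\frac{\lambda_i}{\gamma}\Big\}+\sum_{i>k}\frac{\lambda_i}{\gamma},$$
with $\infty\cdot0=0$. Changing $\gamma$ by a constant factor changes $r_k$ by at most that factor. In both settings we prove three statements.

1. For every integer $k\ge0$, the pair $(CNr_k(\gamma),\,CNk)$ is sufficient.
2. Every sufficient pair has $T\ge cNr_\infty(\gamma)$, however large $M$ is.
3. For every integer $q\ge q_0:=C\ln(N+D/\gamma)$, every sufficient pair has
$$M\ge cNq\qquad\text{or}\qquad T\ge cNq\lambda_q/\gamma. \tag{2}$$

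The first two statements show that the minimal total number of calls is $\Theta(Nr_\infty(\gamma))$ for every spectrum and every $\kappa$. For $\kappa=\infty$ this is the classical complexity. For any fixed spectrum and finite $\kappa$ it is $o(\varepsilon^{-2})$ in the convex case and $o(\varepsilon^{-4})$ in the non-convex case.

The third statement is our main result, and it holds already for Gaussian noise. It makes the whole curve in the first statement tight for $k\ge q_0$: up to constants for power-law spectra, and up to one logarithm for all spectra.

Several ingredients are borrowed. Finite differences along a subspace suggested by inexact gradients appear in [14]. Treating a sampled subspace exactly and the remainder by Monte Carlo is the idea of Hutch++ [15], which builds on randomized range finding [11]. We remove bias by random truncation, as in [20]. The hard functions descend from the chains of [17, 10, 6], with a norm penalty reminiscent of the wall function of [5]. We also use random rotations [22] and the Bernoulli masking of [3].

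The new ingredient of the lower bounds is a chain with two properties. Each link opens only at constant correlation with a hidden vector. Before it opens, the gradient depends on that vector only within a small subspace, which noise can cover.

Sect. 2 treats convex problems and Sect. 3 treats non-convex problems. Sect. 4 compares the bounds on examples. The lemma behind both lower bounds is proved in the Appendix.

## 2 Stochastic convex optimization

We first construct a replacement for the mini-batch gradient. Then we use it in an accelerated method and prove the lower bounds.

### 2.1 Gradient estimator

In this subsection $\gamma>0$ is arbitrary and convexity is not used. Fix $x$, and write $\mu=\nabla f(x)$ and $\Sigma=\Sigma(x)$. Let $\nabla^sf(x)$ be the mean of $s$ independent stochastic gradients.

**Lemma 1.** *Let $g=\nabla^sf(x)$ with $s\ge\kappa$, and let $Q$ be an orthogonal projector with $\mathbb E\|Qg\|^2>0$. Then $\mathbb P(\|Qg\|^2>\frac12\mathbb E\|Qg\|^2)\ge1/64$.*

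*Proof.* Each marginal of $g-\mu$ has kurtosis at most $3+\kappa/s\le4$. Expand $\|Q(g-\mu)\|^2$ in an orthonormal basis. By the triangle inequality, its $L_2$ norm is at most twice its mean. Since $\|Qg\|^2\le2\|Q\mu\|^2+2\|Q(g-\mu)\|^2$, we get $\mathbb E\|Qg\|^4\le16(\mathbb E\|Qg\|^2)^2$. Apply the Paley–Zygmund inequality. ∎

Let $\kappa<\infty$, $j\ge1$ and $\eta\in(0,1)$. Set
$$b=\lceil\kappa\rceil,\qquad m=\Big\lceil\frac{768j}{\eta}\Big\rceil,\qquad \tau=\gamma+\frac{D_j}{bj},\qquad s=\Big\lceil\frac{8mb\tau}{\eta^2\gamma}\Big\rceil. \tag{3}$$
Let $S$ be the span of $m$ copies of $\nabla^bf(x)$ and one copy of $\nabla^sf(x)$, all independent. Let $P$ be the projector onto $S$ and $Q=I-P$. For a fresh $g=\nabla^sf(x)$ define
$$V(S)=\mathbb E[\|Qg\|^2\mid S]=\|Q\mu\|^2+\operatorname{tr}(Q\Sigma)/s.$$

**Lemma 2.** $\mathbb P(V(S)>\eta\gamma)\le\eta$.

*Proof.* We use a leave-one-out argument familiar from ridge regression [16]. Let $g_1,\dots,g_m$ be the copies of $\nabla^bf(x)$. Let $Q_l$ project onto the orthogonal complement of the first $l$ of them. Put
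$$\hat A=\frac1m\sum_{l\le m}g_lg_l^\top,\qquad Z=g_m^\top\Big(\sum_{l<m}g_lg_l^\top+m\tau I\Big)^{-1}g_m\ge\frac{\|Q_{m-1}g_m\|^2}{m\tau}.$$
The matrix $A=\mathbb E\hat A=\mu\mu^\top+\Sigma/b$ satisfies $\lambda_{i+1}(A)\le\lambda_i/b$. The Sherman–Morrison formula, exchangeability and concavity give
$$m\,\mathbb E\frac Z{1+Z}=\mathbb E\operatorname{tr}\hat A(\hat A+\tau I)^{-1}\le\operatorname{tr}A(A+\tau I)^{-1}\le j+1+\frac{D_j}{b\tau}\le3j.$$
If $\operatorname{tr}(Q_{m-1}\Sigma)\ge2mb\tau$, then $Z>1$ with conditional probability at least $1/64$, by Lemma 1. Since $Q_m\preceq Q_{m-1}$, it follows that
$$\mathbb P\big(\operatorname{tr}(Q_m\Sigma)\ge2mb\tau\big)\le384j/m\le\eta/2.$$
The last vector $g'$ spanning $S$ satisfies $Qg'=0$, so $\|Q\mu\|\le\|Q_m(\mu-g')\|$. Outside the event above, therefore,
$$\mathbb E[V(S)\mid g_1,\dots,g_m]\le2\operatorname{tr}(Q_m\Sigma)/s\le\eta^2\gamma/2.$$
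Markov's inequality finishes the proof. ∎

The vector $P\mu$ consists of at most $m+1$ directional derivatives, which function values provide. The estimator $P\mu+Qg$ is unbiased, and its variance is small when $V(S)$ is small. A rare bad subspace could still make the variance very large. The tests in the next algorithm remove this effect without introducing bias.

**Algorithm 1** (Deflated mini-batch gradient)

*Input:* a point $x$ and parameters (3). Set $\hat g=0$ and $\omega=1$. Repeat the following round until $w=0$.

1. Draw $S$ and compute $P\mu$.
2. Draw $g=\nabla^sf(x)$. Put $\Lambda=\max\{1,\|Qg\|^2/\gamma\}$ and $\pi_i=\min\{1,\Lambda/i^2\}$. Draw an integer $J$ with $\mathbb P(J\ge i)=\pi_i$.
3. For $i=1,\dots,J$, draw a fresh $g^{(i)}=\nabla^sf(x)$. Test $i$ *fails* if $\|Qg^{(i)}\|^2>i^4\gamma$. At the first failure, stop testing and set $w=1/\pi_i$. If there is no failure, set $w=0$.
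4. Set $\hat g:=\hat g+\omega(1-w)(P\mu+Qg)$ and then $\omega:=\omega w$.

*Output:* $\hat g$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for every integer $k\ge0$ and every $0<\delta\le\sqrt\gamma$, some estimator $\hat g$ satisfies*
$$\|\mathbb E\hat g-\mu\|\le\delta,\qquad\mathbb E\|\hat g\|^2\le C_0(\|\mu\|^2+\gamma). \tag{4}$$
*In expectation it uses $O(r_k(\gamma))$ stochastic gradients and $O(k)$ values.*

*Proof.* Let $j$ attain the minimum in $r_k(\gamma)$. If $j=0$, take an ordinary mini-batch of size $\lceil1+D/\gamma\rceil$. Otherwise use Algorithm 1, with an absolute constant $\eta$ chosen below. Assume first that $P\mu$ is computed exactly.

*The tests.* Extend the tests of one round to an infinite sequence, and let $I\le\infty$ be the index of the first failure. Given $S$, the index $I$ is independent of $(g,J)$. Put
$$u=V(S)/\gamma,\qquad W=\mathbb P(I=\infty\mid S),\qquad H=\mathbb E[I^2\mathbf 1_{I<\infty}\mid S].$$
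Test $i$ fails with probability at most $u/i^4$, so $H\le2u$.

Let $i_0=\lfloor(u/2)^{1/4}\rfloor$. By Lemma 1, each test $i\le i_0$ passes with probability at most $\theta=63/64$. Hence
$$W\le\theta^{i_0},\qquad H\le\sum_{i\ge1}i^2\theta^{i-1}+2u\theta^{i_0}.$$
Since $u<2(i_0+1)^4$, both $Wu$ and $H$ are bounded by an absolute constant $C_1$, for every $S$. Take $\eta=1/(4C_1+8)$. Lemma 2 then gives $\mathbb EH\le2\eta+C_1\eta=1/4$.

*One round.* Averaging over $J$ with $S,g,I$ fixed gives
$$\mathbb E_Jw=\mathbf 1_{I<\infty},\qquad\mathbb E_Jw^2\le I^2\mathbf 1_{I<\infty},\qquad\mathbb E_J(1-w)^2\le\mathbf 1_{I=\infty}+\frac{I^2}{\Lambda}\mathbf 1_{I<\infty}.$$
Thus $\mathbb Ew=1-\mathbb EW$ and $\mathbb Ew^2\le1/4$. The vector $X=(1-w)(P\mu+Qg)$ satisfies $\mathbb E[X\mid S]=W\mu$. Using $\Lambda\ge1$ and $\|Qg\|^2\le\Lambda\gamma$, we also get
$$\mathbb E[\|X\|^2\mid S]\le W(\|\mu\|^2+u\gamma)+H(\|\mu\|^2+\gamma)\le(1+2C_1)(\|\mu\|^2+\gamma).$$

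*All rounds.* The output is $\hat g=\sum_{l\ge1}w_1\cdots w_{l-1}X_l$, where the pairs $(w_l,X_l)$ are i.i.d. Therefore $\|\hat g\|_{L_2}\le2\|X\|_{L_2}$ and $\mathbb E\hat g=\mathbb EX/(1-\mathbb Ew)=\mu$.

*Cost.* Given $S$, the expected number of tests in a round is at most
$$H+W\,\mathbb E[J\mid S]\le H+2W(1+u)\le3C_1+2.$$
A nonzero $w$ is at least $1$, so $\mathbb P(w\ne0)\le1/4$. The expected number of rounds is thus at most $4/3$. The expected number of gradients is $O(mb+s)=O(\kappa j+D_j/\gamma)$.

*Finite differences.* Compute $P\mu$ by forward differences with step $h_0$ in an orthonormal basis of $S$. This takes at most $m+2=O(j)$ values. The error is at most $Lh_0\sqrt{m+1}/2$, and we choose $h_0$ to make it at most $\delta/3$. The weights do not depend on the function values. So $\hat g$ changes by at most $2\|1-w\|_{L_2}\,\delta/3\le\delta$ in $L_2$, which gives (4). ∎

Errors of order $Lh_0^2$ in the values affect the last step only by a constant factor. Thus the upper bounds need only polynomial precision, while the lower bounds will allow exact values.

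### 2.2 Accelerated algorithm

We begin with the progress of one gradient step. This lemma does not use convexity.

**Lemma 4.** *Let $\hat g$ satisfy (4) at a point $y$, with $\delta\le\sqrt\gamma$, and let $h=1/(2C_0L)$. Then*
$$\mathbb Ef(y-h\hat g)\le f(y)-\frac h4\big(\|\nabla f(y)\|^2+\gamma\big)+h\gamma.$$

*Proof.* With $\mu=\nabla f(y)$, smoothness gives
$$\mathbb Ef(y-h\hat g)\le f(y)-h\langle\mu,\mathbb E\hat g\rangle+\frac h4(\|\mu\|^2+\gamma).$$
Also $\langle\mu,\mathbb E\hat g\rangle\ge\|\mu\|^2-\delta\|\mu\|\ge\frac12(\|\mu\|^2-\gamma)$. ∎

The outer method is linear coupling [2], with steps shortened to tolerate relative noise as in [21].

**Algorithm 2** (Accelerated method with deflated gradients)

*Input:* $u^0=x^0$ and a number of iterations $N'$. Put $\alpha_t=ht/(4C_0)$ and $A_t=\sum_{i\le t}\alpha_i$. For $t=1,\dots,N'$:

1. Set $y^t=(A_{t-1}x^{t-1}+\alpha_tu^{t-1})/A_t$.
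2. Compute the estimator $\hat g^t$ of Lemma 3 at $y^t$, with parameters $k,\gamma',\delta$.
3. Set $x^t=y^t-h\hat g^t$.
4. Let $u^t$ be the projection of $u^{t-1}-\alpha_t\hat g^t$ onto the ball of radius $R$ around $x^0$.

*Output:* $x^{N'}$.

**Theorem 1.** *For convex problems, the pair $(CNr_k(\gamma),\,CNk)$ is sufficient for every integer $k\ge0$.*

*Proof.* Normalize $f(x^*)=0$. Condition on the past before iteration $t$, and put $\mu=\nabla f(y^t)$. By (4),
$$\tfrac12\mathbb E\|u^t-x^*\|^2\le\tfrac12\|u^{t-1}-x^*\|^2-\alpha_t\langle\mu,u^{t-1}-x^*\rangle+2R\delta\alpha_t+\tfrac12C_0\alpha_t^2(\|\mu\|^2+\gamma').$$
Step 1 and convexity give
$$\alpha_t\langle\mu,u^{t-1}-x^*\rangle=\alpha_t\langle\mu,y^t-x^*\rangle+A_{t-1}\langle\mu,y^t-x^{t-1}\rangle\ge A_tf(y^t)-A_{t-1}f(x^{t-1}).$$
Add the inequality of Lemma 4 multiplied by $A_t$. Since $C_0\alpha_t^2/2\le hA_t/4$, the terms with $\|\mu\|^2+\gamma'$ can be dropped. Summing over $t$ yields
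$$\mathbb Ef(x^{N'})\le\frac{8C_0^2LR^2}{N'^2}+\frac{N'\gamma'}L+2R\delta.$$
Take $N'=\lceil16C_0N\rceil$, $\gamma'=L\varepsilon/(30N')$ and $\delta=\min\{\sqrt{\gamma'},\varepsilon/(60R)\}$. Then $\gamma'=\Theta(\gamma)$ and the right-hand side is at most $\varepsilon/10$.

Stop the run if either number of calls would exceed ten times the bound on its expectation from Lemma 3. By Markov's inequality, the total probability of failure is at most $3/10$. ∎

### 2.3 Lower bounds

**Theorem 2.** *For convex problems, every sufficient pair satisfies $T\ge cNr_\infty(\gamma)$. It also satisfies (2) for every integer $q\ge q_0$, even if the noise is known to be Gaussian.*

We describe the hard instances in a form that will also serve in Sect. 3. Split $z\in\mathbb R^n$ into blocks $z_1,\dots,z_K\in\mathbb R^d$ and $n-Kd$ further coordinates. For unit vectors $v_1,\dots,v_K\in\mathbb R^d$, define
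$$\psi_j(z)=\langle v_j,z_j\rangle-\tfrac12\Big(\sqrt{1+\|z_j\|^2}-1\Big).$$
Each $\psi_j$ is concave and vanishes at $0$. Its gradient is $\frac12$-Lipschitz, and $\frac12\le\|\nabla\psi_j\|\le\frac32$. Moreover,
$$\langle v_j,z_j\rangle\le\tfrac14\|z_j\|\ \Longrightarrow\ \psi_j(z)\le\tfrac12-\tfrac{\sqrt3}4<0.07,\qquad \|z_j\|\le0.1\ \Longrightarrow\ |\psi_j(z)|\le0.15. \tag{5}$$
So a long step in a poorly correlated direction cannot make $\psi_j$ large.

Fix a radius $B\ge1$ that depends only on $K$. The *level* of $z$ is $0$ if $\|z\|\ge B$. Otherwise it is the smallest $j\in\{1,\dots,K\}$ such that
$$\psi_j(z)\le1/4\quad\text{and}\quad\|z_i\|\le0.1\ \text{ for all }i>j,$$
and it is $K+1$ if there is no such $j$.

A family of functions $F_v$, defined for all $d$, $n\ge Kd$ and $v=(v_1,\dots,v_K)$, is a *chain* if it has the following two properties.

- **(C1)** At a point of level $j\le K$, we have $\nabla F_v(z)=\beta_0z+\sum_{i=1}^j\beta_i\nabla\psi_i(z)$, with $|\beta_i|\le1$ for $i\ge1$. The value $F_v(z)$ and the coefficients are functions of $j,\|z\|,\psi_1(z),\dots,\psi_j(z)$.
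- **(C2)** At a point of level $1\le j\le K$, we have $\nabla F_v(z)=a+e$, where $\|e\|\le4$ and $e$ lies in a subspace $E$. Both $a$ and $E$ are functions of $j,z,v_1,\dots,v_{j-1}$. The subspace $E$ lies in the span of $z$ and the first $j$ blocks, and $\dim E\le d+\log_2K+2$.

Property (C1) forces the blocks to be solved in order. Property (C2) lets noise of small rank prevent a gradient call from acting as a value call.

**Lemma 5.** *Let $F_v$ be a chain. Consider the objectives $F_v(U^\top x)$, with $U$ orthogonal, and oracles satisfying (1) with a spectrum $\ell_1\ge\ell_2\ge\cdots$. Suppose that, in every dimension, some algorithm with $T$ gradients and $M$ values has the following guarantee on every such instance: with probability at least $2/3$, its output $x$ is such that $U^\top x$ has level $K+1$. Then:*

*(a) $T\ge cK\big(1+\sum_i\min\{\kappa,\ell_i\}\big)$.*

*(b) For every integer $q\ge C\ln(2+K+\sum_i\ell_i)$, either $M\ge cKq$ or $T\ge cKq\ell_q$. This part uses only Gaussian oracles.*

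The proof is in the Appendix.

*Proof of Theorem 2.* A smoothed maximum of $K$ terms does not in general satisfy (C2), since one term can change the weights of all the others. We instead arrange pairwise maxima in a binary tree. Let
$$\operatorname{smax}_\delta(a,b)=\max\{a,b\}+\frac{(\delta-|a-b|)_+^2}{4\delta}.$$
This function is convex and non-decreasing in each argument. It exceeds the maximum by at most $\delta/4$, and equals it when $|a-b|\ge\delta$. Its partial derivatives are non-negative, sum to one, and are $1/(2\delta)$-Lipschitz in $a-b$.

Consequently, if two functions are $2$-Lipschitz with $L'$-Lipschitz gradients, their $\operatorname{smax}_\delta$ is $2$-Lipschitz with an $(L'+8/\delta)$-Lipschitz gradient.

*Construction.* Let $K$ be a power of two and $\delta_l=(3/2)^l$. Put the functions $c_j-\psi_j(z)$ at the leaves of a complete binary tree, from left to right. A node of height $l\ge1$ takes $\operatorname{smax}_{\delta_l}$ of its two children. Let $H(z)$ be the value at the root.

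The offsets are $c_K=K+1$ and $c_j-c_{j+1}=2\delta_l$, where $l$ is the height of the lowest common ancestor of leaves $j$ and $j+1$. Thus
$$c_j\le K+1+2K\sum_{l\ge1}(3/4)^l\le8K.$$
A node of height $l$ exceeds the maximum of its leaves by at most $\sum_{i=1}^l\delta_i/4\le\delta_{l+1}/2$. At the root this excess is at most $K$. Define
$$H_0(z)=\operatorname{smax}_1\Big(0,\ 2\sqrt{1+\|z\|^2}-43K^{3/2}\Big),\qquad F_v=\operatorname{smax}_1(H_0,H),\qquad B=110K^{3/2}.$$
The function $F_v$ is convex and non-negative. Since $\sum_{l\ge1}1/\delta_l=2$, its gradient is $25$-Lipschitz.

*Minimum.* Let $z^*$ have blocks $20Kv_j$ and zeros elsewhere, so that $\|z^*\|=20K^{3/2}$. Then $\psi_j(z^*)\ge10K$, $H(z^*)\le-K$ and $H_0(z^*)=0$. Hence $F_v(z^*)=0$.

*Level $0$.* If $\|z\|\ge B$, then
$$H_0(z)\ge2\|z\|-43K^{3/2}\ge\tfrac32\|z\|+9K+1\ge H(z)+1.$$
So $F_v(z)=H_0(z)>K$, and (C1) holds.

*Level $1\le j\le K$.* Here $F_v(z)\ge c_j-1/4>K$. Consider an ancestor of leaf $j$, of height $l$, whose left subtree contains that leaf. Its left child is at least $c_j-1/4$. By (5), its right child is at most $c_j-2\delta_l+1/4+\delta_l/2$. The difference exceeds $\delta_l$, so the right child affects neither the value nor the gradient. This proves (C1).

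It follows that $\nabla F_v(z)$ is a convex combination of $-\nabla\psi_j$, $\nabla H_0$, and the gradients of the left siblings on the path from leaf $j$ to the root. There are at most $\log_2K$ such siblings, and they involve only $v_1,\dots,v_{j-1}$. Let $E$ be spanned by their gradients, by $z$, and by block $j$. Then (C2) holds with $a=0$.

*Scaling.* Let $K$ be the largest power of two not exceeding $N/100$. Put $x^0=0$ and
$$f(x)=G\rho\,F_v(U^\top x/\rho),\qquad\rho=\frac R{20K^{3/2}},\qquad G=\frac{L\rho}{25}.$$
This function has an $L$-Lipschitz gradient and a minimizer of norm $R$. If $U^\top x/\rho$ has level at most $K$, the error at $x$ exceeds $G\rho K=LR^2/(10^4K^2)\ge\varepsilon$. Also $4\gamma\le G^2\le32\gamma$. Apply Lemma 5 with $\ell_i=\lambda_i/G^2$. ∎

## 3 Stochastic non-convex optimization

We now drop convexity, so $N=L\Delta/\varepsilon^2$ and $\gamma=\varepsilon^2$. The estimator and Lemma 5 apply without change.

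### 3.1 Algorithm

**Algorithm 3** (Gradient descent with deflated gradients)

For $t=0,\dots,N'-1$, compute the estimator $\hat g^t$ of Lemma 3 at $x^t$, with parameters $k$, $\gamma'$ and $\delta=\sqrt{\gamma'}$. Set $x^{t+1}=x^t-h\hat g^t$.

*Output:* a uniformly random point $\hat x$ among $x^0,\dots,x^{N'-1}$.

**Theorem 3.** *For non-convex problems, the pair $(CNr_k(\gamma),\,CNk)$ is sufficient for every integer $k\ge0$.*

*Proof.* Summing Lemma 4 gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{8C_0L\Delta}{N'}+3\gamma'.$$
With $N'=\lceil160C_0N\rceil$ and $\gamma'=\varepsilon^2/60$, this is at most $\varepsilon^2/10$. Conclude by Markov's inequality as in Theorem 1. ∎

### 3.2 Lower bounds

**Theorem 4.** *For non-convex problems, every sufficient pair satisfies $T\ge cNr_\infty(\gamma)$. It also satisfies (2) for every integer $q\ge q_0$, even if the noise is known to be Gaussian.*

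*Proof.* We use a one-sided variant of the chain in [6]. Fix three smooth functions with values in $[0,1]$.

- $\Psi$ is non-decreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1,\infty)$.
- $\Phi$ is a positive multiple of $1/(1+e^{-t})$, small enough that $\sup\Phi'+\sup\Psi'\cdot\sup\Phi\le1$.
- $\chi$ is equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, with $|\chi'|\le3$.

Put $\nu=\frac18\min_{[-1,1]}\Phi'$, $B=8\sqrt K/\nu$ and $\psi_0\equiv1$. Define
$$H(z)=-\sum_{i=1}^K\Psi(\psi_{i-1}(z))\,\Phi(\psi_i(z)),\qquad F_v(z)=\chi(\|z\|/B)\,H(z)+\frac\nu2\|z\|^2.$$

*Regularity.* All the derivatives $\partial H/\partial\psi_i$ lie in $[-1,0]$. So $|H|\le K$ and $\|\nabla H\|\le\frac32\sqrt K$. The Hessian of $H$ is block tridiagonal with uniformly bounded blocks. The gradient and Hessian of the cutoff are $O(1/B)$ and $O(1/B^2)$. Hence $\nabla F_v$ is $L_F$-Lipschitz for an absolute constant $L_F$. Also $F_v(0)-\inf F_v\le K$.

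*Chain properties.* At level $0$ we have $F_v(z)=\frac\nu2\|z\|^2$. At level $1\le j\le K$, the terms of $H$ with $i>j$ vanish together with their gradients. This gives (C1).

The only remaining term that involves $v_j$ is $-\chi\,\Psi(\psi_{j-1})\Phi(\psi_j)$. Its gradient has norm at most $3/B+3\le4$. It lies in the span of $z$, $\nabla\psi_{j-1}(z)$ and block $j$. This gives (C2).

*Large gradients at levels up to $K$.* If $\|z\|\ge B/2$, then
$$\|\nabla F_v(z)\|\ge4\sqrt K-\tfrac32\sqrt K-3K/B\ge1.$$
Otherwise the cutoff equals one near $z$. Since the level is at most $K$, there is a first index $i\ge1$ with $\psi_i(z)<1$. Then $\partial H/\partial\psi_i\le-\Phi'(\psi_i)$. Concavity and $\psi_i(0)=0$ give $\langle z,\nabla\psi_i(z)\rangle\le\psi_i(z)$. Therefore
$$\langle\nabla F_v(z),\nabla\psi_i(z)\rangle\le-\tfrac14\Phi'(\psi_i)+\nu\psi_i\le-\nu.$$
The last inequality follows from the definition of $\nu$ if $\psi_i\in[-1,1)$, and from $\Phi'>0$ if $\psi_i<-1$. In all cases $\|\nabla F_v(z)\|>\nu/2$.

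*Scaling.* Let $x^0=0$ and $f(x)=G\rho F_v(U^\top x/\rho)$, where
$$G=2\varepsilon/\nu,\qquad \rho=L_FG/L,\qquad K=\lfloor\nu^2N/(4L_F)\rfloor.$$
Then $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le G\rho K\le\Delta$. Every $\varepsilon$-stationary point corresponds to level $K+1$. Apply Lemma 5 with $\ell_i=\lambda_i/G^2$. ∎

## 4 Examples

The following consequences hold in both settings.

**Arbitrary spectrum.** Let $k\ge q_0$ and $\Gamma_k=\sup_{q\ge k}q\lambda_q/\gamma$. By Theorems 2 and 4, a sufficient pair with $M<cNk$ has $T\ge cN\max\{r_\infty(\gamma),\Gamma_k\}$. At most $D/\gamma$ eigenvalues exceed $\gamma$, so
$$r_k(\gamma)\le r_\infty(\gamma)+\sum_{i>k:\ \lambda_i>\gamma}\frac{\lambda_i}\gamma\le r_\infty(\gamma)+\Gamma_k\ln(1+D/\gamma).$$
Thus Theorems 1 and 3 are optimal up to a constant factor in $M$ and this logarithm in $T$. The logarithm disappears whenever $D_k/\gamma=O(\Gamma_k)$.

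**Power law.** Let $\lambda_i=\lambda_1i^{-\alpha}$ with $\alpha>1$, and let $\kappa<\infty$. Constants may now depend on $\alpha$ and $\kappa$. Put $k_*=(\lambda_1/\gamma)^{1/\alpha}$, which exceeds $q_0$ for small $\varepsilon$. Since $D_k\le k\lambda_k/(\alpha-1)$, the least sufficient number of gradients is
$$T=\Theta\Big(\frac{N\lambda_1}{\gamma}\Big(\frac NM\Big)^{\alpha-1}\Big)\quad\text{for }Nq_0\le M\le Nk_*,\qquad T=\Theta(Nk_*)\quad\text{for }M\ge Nk_*.$$
In terms of $\varepsilon$, this gives the following rates.

| | Convex | Non-convex |
|---|---|---|
| $T$ when $M\le N\operatorname{polylog}(1/\varepsilon)$ | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(\varepsilon^{-4})$ |
| $TM^{\alpha-1}$ along the curve | $\Theta(\varepsilon^{-(\alpha+3)/2})$ | $\Theta(\varepsilon^{-2\alpha-2})$ |
| Minimal $T+M$ | $\Theta(\varepsilon^{-1/2-3/(2\alpha)})$ | $\Theta(\varepsilon^{-2-2/\alpha})$ |

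The first row covers line search methods with $O(N)$ iterations and polylogarithmically many trial steps per iteration. On these classes they can improve on mini-batching by logarithmic factors only. Using polynomially many values per iteration gives a polynomial improvement.

**Finite rank.** Let $\lambda_1=\dots=\lambda_q=D/q\ge\gamma$ and $\lambda_{q+1}=0$, with $q\ge q_0$ and $\kappa=O(1)$. The curve is then a threshold. For $M<cNq$ the classical $\Theta(ND/\gamma)$ gradients are needed. For $M\ge CNq$ the optimal number is $\Theta(Nq)$, however large the variance is.

**Scope.** The lower bounds are dimension-free, and the eigenvectors of their noise depend on the query point. A fixed covariance, or the possibility of reusing a sample at several points, may allow faster methods. We do not determine the exact curve below $q_0$ values per iteration. The algorithms use the problem parameters, and their constants are not optimized.

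## A Appendix

We prove Lemma 5. The output is treated as a final query, so there are at most $n_0=T+M+1$ queries. We draw $U$ from the Haar measure and write $z^t=U^\top x^t$ for the queries. It is enough to bound the success probability averaged over the random instance.

### A.1 Random rotation

Both oracles below return the exact gradient at levels $0$ and $K+1$. At a level $j\le K$, their answer in the coordinates $z$ has the form $\tilde g+\beta z$, where $\tilde g$ is supported on the first $j$ blocks. For value calls put $\tilde g=0$.

We end the run, and count it as a success, at the first query of level $K+1$. Let $\Pi$ be the projector onto the $K$ blocks.

**Lemma 6.** *If $n\ge2n_0+4000B^2n_0Kd$, then with probability at least $0.9$ every query with $\|z^t\|<B$ satisfies*
$$\operatorname{dist}\big(\Pi z^t,\ \operatorname{span}\{\tilde g^s:s<t\}\big)\le0.1. \tag{6}$$

*Proof.* Condition on $v$ and on the randomness of the algorithm and the oracle. Reveal $U^\top x^1,U\tilde g^1,U^\top x^2,U\tilde g^2,\dots$ in order. Each vector being multiplied is determined by the earlier products.

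Let $Y_t=\operatorname{span}\{z^s,\tilde g^s:s\le t\}$. By induction and invariance of the Haar measure, after $t$ queries $U$ is known on $Y_t$. Its restriction to $Y_t^\perp$ is a uniformly random isometry onto $(UY_t)^\perp$.

Hence $z^t\in Y_{t-1}+\mathbb Re_t$, where $e_t=0$ if $x^t\in UY_{t-1}$, and otherwise $e_t$ is uniform on the unit sphere of $Y_{t-1}^\perp$. The nonzero $e_t$ are orthonormal, and
$$\mathbb E\sum_t\|\Pi e_t\|^2\le\frac{n_0Kd}{n-2n_0}.$$
With probability at least $0.9$ the sum is at most $\eta^2$, where $\eta=1/(20B)$.

On this event write $z^t=w+e$, with $w\in\operatorname{span}\{\tilde g^s:s<t\}$ and $e\in\operatorname{span}\{e_s:s\le t\}$. Then $\|\Pi e\|\le\eta\|e\|$ and $(I-\Pi)e=(I-\Pi)z^t$. Therefore
$$\|\Pi z^t-w\|=\|\Pi e\|\le\frac{\eta}{\sqrt{1-\eta^2}}\|z^t\|\le0.1.\qquad ∎$$

### A.2 Number of stochastic gradients

*Proof of Lemma 5(a).* Let every $v_j$ be the first basis vector of its block. Put $\kappa'=\min\{\kappa,\ell_1\}$. Set $p=4/\kappa'$ if $\kappa'\ge8$, and $p=1$ otherwise. Define
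$$\tau_i=\min\{1,p\ell_i\},\qquad\tau=\sum_{i=2}^d\tau_i,\qquad k=\lfloor\tau/300\rfloor.$$
We have $1/p\ge\max\{1,\kappa'/8\}$. So, for $d$ large enough,
$$\frac{k+1}p\ge\frac{1+\tau}{301p}\ge c\Big(1+\sum_i\min\{\kappa,\ell_i\}\Big). \tag{7}$$

*The oracle.* At level $1\le j\le K$, replace the term $\beta_j\nabla\psi_j$ in (C1) by
$$\frac\theta p(\beta_j\nabla\psi_j+\omega).$$
Here $\theta$ is Bernoulli$(p)$, and $\omega\sim\mathcal N(0,\operatorname{diag}(0,\tau_2,\dots,\tau_d))$ is an independent vector in block $j$. This oracle is unbiased, with covariance
$$\frac{1-p}p\beta_j^2\nabla\psi_j\nabla\psi_j^\top+\frac1p\operatorname{diag}(0,\tau_2,\dots,\tau_d).$$
By interlacing, its $i$-th eigenvalue is at most $\tau_i/p\le\ell_i$ for $i\ge2$. The first eigenvalue is at most $\tau_2\le\ell_1$ if $p=1$, and at most $4/p\le\ell_1$ otherwise.

If $p=1$, the noise is Gaussian. Otherwise $p\le1/2$, and each marginal of the noise has the form $(\theta/p-1)A+(\theta/p)Z$, with $A$ constant and $Z$ centered Gaussian. Let $s_1^2,s_2^2$ be the variances of the two summands. Direct expansion bounds the fourth moment by
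$$\frac{s_1^4+6s_1^2s_2^2+3s_2^4}{p}\le\frac3p(s_1^2+s_2^2)^2.$$
Since $3/p\le\kappa$, condition (1) holds.

*One block.* Suppose $k\ge1$, and let $\Omega$ have $k$ independent copies of $\omega$ as columns. Put $\bar\omega=\mathbb E\|\omega\|$. Since $\tau_i\le1$, the Gaussian Poincaré inequality gives $\bar\omega^2\ge\tau-1\ge299k$.

For a fixed unit vector $a$, Gaussian concentration puts $\|\Omega a\|$ within $\bar\omega/4$ of $\bar\omega$, except with probability $2e^{-\bar\omega^2/32}$. Take a union bound over a $1/8$-net of size at most $17^k$. With probability at least $0.99$ we get $\|\Omega\|\le10\bar\omega/7$ and
$$\|\Omega a\|\ge\Big(\frac34-\frac{10}{56}\Big)\bar\omega\|a\|\ge8\sqrt k\,\|a\|\quad\text{for all }a. \tag{8}$$

Up to the factor $1/p$, the answers with $\theta=1$ have block-$j$ components $\omega_l+b_l$, where $\|b_l\|\le3/2$. Under (8), any combination $w=\sum_{l\le k}a_l(\omega_l+b_l)$ satisfies
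$$\langle v_j,w\rangle\le\tfrac32\sqrt k\,\|a\|,\qquad\|w\|\ge\tfrac{13}2\sqrt k\,\|a\|.$$
Thus $\langle v_j,w\rangle\le\|w\|/4$, however the $b_l$ depend on the past. By (5) and the Lipschitz bound on $\psi_j$, we have $\psi_j(z)\le0.07+0.15<1/4$ whenever $z_j$ is within $0.1$ of such a combination. The same holds for $k=0$, with $w=0$ and (8) vacuous.

*All blocks.* Give each level its own independent sequences of variables $\theta$ and $\omega$. A new $\omega$ is used each time $\theta=1$. If (8) holds for the first $k$ vectors of level $j$, let $T_j$ be the position of the $(k+1)$-st one in its Bernoulli sequence. Otherwise let $T_j=1$. Call block $j$ *open* once $T_j$ gradient calls of level $j$ have been answered.

Assume (6), and let $j$ be the first block that is not open. We claim by induction that all queries so far have level at most $j$. Indeed, the earlier vectors $\tilde g^s$ then vanish on the blocks after $j$. In block $j$, their only nonzero components come from at most $k$ answers of the form above. So the next query either has level $0$, or has $\psi_j\le1/4$ and $\|z_i\|\le0.1$ for all $i>j$. Success therefore requires $T\ge\sum_jT_j$.

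Markov's inequality for the number of ones gives
$$\mathbb P\Big(T_j<\frac{k+1}{4p}\Big)\le0.01+\frac14<\frac13.$$
With probability at least $1/2$, fewer than $2K/3$ blocks have such a small $T_j$. In that case $\sum_jT_j>K(k+1)/(12p)$. If $T\le K(k+1)/(12p)$, the algorithm thus fails with probability at least $0.5-0.1>1/3$. Together with (7), this proves (a). ∎

### A.3 Number of function values

We first analyze one link as a game. A vector $v$ is uniform on the unit sphere of $\mathbb R^d$. A player makes adaptive queries, each containing a vector $u\in\mathbb R^d$.

- An *exact* query is answered by $\langle v,u\rangle$.
- A *noisy* query also specifies a subspace $E$ of a Euclidean space. It is answered by $e+\sigma\zeta$, where $\zeta$ is standard Gaussian on $E$. The vector $e\in E$ may depend arbitrarily on $v$ and the history, subject to $\|e\|\le4$.

The player *wins* if some query, answered or not, has $\langle v,u\rangle>\|u\|/4$. The player is not told when this happens.

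**Lemma 7.** *Let $k=\lfloor d/64\rfloor-1$ and $t=\lfloor10^{-5}d\sigma^2\rfloor$, and assume $d\ge C\ln(2+t)$. A player who receives at most $k$ exact and $t$ noisy answers, and then makes one more query, wins with probability at most $0.1$.*

*Proof.* We may assume that the player is deterministic. Let $\mathbb P$ be the joint law of $v$ and the noisy answers. Let $\mathbb P_0$ be the corresponding law when every $e$ is replaced by $0$.

In both experiments, the exact answers are the same functions of $v$ and the noisy answers. So they contribute nothing to the relative entropy, and the chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le8t/\sigma^2\le8\cdot10^{-5}d.$$

Under $\mathbb P_0$, condition on the Gaussian seeds, which are independent of $v$. The player then makes at most $k$ adaptive linear measurements of $v$. Fix the index of a query. Orthonormalize the vectors measured before it together with its own vector $u$, and complete them to $k+1$ orthonormal vectors.

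Each of these vectors is determined by the inner products of $v$ with the earlier ones. By rotation invariance, the $k+1$ inner products are distributed as the first $k+1$ coordinates of $v$. The norm of those coordinates is a $1$-Lipschitz function of $v$, with mean at most $\sqrt{(k+1)/d}\le1/8$. By concentration on the sphere, it exceeds $1/4$ with probability at most $e^{-d/256}$. A union bound over the queries gives
$$\mathbb P_0(\text{win})\le(k+t+1)e^{-d/256}\le e^{-d/512}.$$

Data processing implies
$$\mathbb P(\text{win})\,\ln\frac1{\mathbb P_0(\text{win})}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\ln2.$$
Therefore $\mathbb P(\text{win})\le0.041+355/d\le0.1$. ∎

*Proof of Lemma 5(b).* We may assume $\ell_q>0$. Put $d=\lfloor q/2\rfloor$ and $\sigma^2=\ell_q$. Draw $v_1,\dots,v_K$ independently and uniformly from the unit sphere.

At level $1\le j\le K$, the oracle adds Gaussian noise with covariance $\sigma^2$ times the projector onto the subspace $E$ of (C2). Since $\dim E\le d+\log_2K+2\le q$, condition (1) holds. Take $k,t$ as in Lemma 7. That lemma applies because $t\le q\ell_q\le\sum_i\ell_i$.

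*Stages.* The run starts in stage $1$. Stage $j$ ends when a query of level $j+1$ is made. If $j<K$, that query is answered in stage $j+1$.

We abort the run if, during stage $j$, a query with $\|z\|<B$ has $\|z_i\|>0.1$ for some $i>j$. Under (6) this never happens, since all earlier $\tilde g^s$ are supported on the first $j$ blocks.

A query in stage $j$ that causes no abort has level at most $j+1$. Equality holds exactly when $\|z\|<B$ and $\psi_j(z)>1/4$. By (5), this requires $\langle v_j,z_j\rangle>\|z_j\|/4$. In all other cases the level can be computed from $z$ and $v_1,\dots,v_{j-1}$. Together with (C1), this shows that the run up to the start of stage $j$ does not depend on $v_j$.

*Reduction to the game.* Condition on $U$, the seed of the algorithm, $v_1,\dots,v_{j-1}$, and the run up to the start of stage $j$. The vector $v_j$ is still uniform. A player who knows the conditioned data can reproduce stage $j$ until it ends, taking $u=z_j$ for each query.

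- At a level below $j$, the player computes the answer alone, by (C1) and (C2).
- A value at level $j$ is computed from one exact answer, by (C1).
- A gradient at level $j$ is the known vector $a$ plus one noisy answer, by (C2).

The player submits a query of the corresponding kind for every call, and ignores the answers it does not need.

Call a stage *cheap* if it ends after at most $k$ values and at most $t$ gradients have been answered in it. A cheap stage gives a win in the game. By Lemma 7, each stage is cheap with probability at most $0.1$. Hence the probability that at least $K/2$ stages are cheap is at most $0.2$.

*Conclusion.* By Lemma 6, an abort has probability at most $0.1$. The algorithm succeeds with probability at least $2/3$. So some run completes all $K$ stages, and more than $K/2$ of them are not cheap. In this run, either at least $K/4$ stages use more than $k$ values, or at least $K/4$ stages use more than $t$ gradients. Thus
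$$M\ge\frac{K(k+1)}4\ge cKq\qquad\text{or}\qquad T\ge\frac{K(t+1)}4\ge cKq\ell_q.\qquad ∎$$
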